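# Anonymous Selfish Users in Large Multi-rate Wireless LANs: the Price of Stability and the Value of Carrier Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ saturated selfish users who share a collision channel, choose their rates and transmission times freely, and discount data at time $t$ by $e^{-t/H}$. The users know $n$, start together and run the same protocol. They have private channel qualities, cannot be authenticated, and can send deliberately corrupted frames. Every delivered frame is useful to its sender.

We determine the best efficiency that a Nash equilibrium of this game can reach. With carrier sensing, a public random signal and an error-free basic rate, it is
$$\exp\Big(-\frac{n\ln n}{CH}\Big)+o(1)$$
as $n\to\infty$, uniformly in $H\ge1$. Here $C$ is the Shannon capacity of the noiseless channel whose symbols are the possible slot durations. The upper bound covers all protocols. It is attained by an explicit exact equilibrium, in which the users first count themselves and then share the airtime equally, each at its most efficient rate.

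Without carrier sensing, for identical users and a single frame length, we show that the horizon needed for efficiency rises from order $n\ln n$ to $n^{3/2}$, up to logarithmic factors.

## I. Introduction

### A. General Context

A user of a multi-rate wireless local area network (WLAN) can misbehave at two levels. It can contend for the channel too often, and it can choose a rate that wastes airtime. Chen and Vasilakos [1] proposed to answer both with Tit-For-Tat (TFT): users copy the smallest contention window and the longest airtime that they observe. In a decoupled model of 802.11 back-off, they found numerically that the resulting equilibrium is close to the optimum.

Two observations suggest that selfishness has a further cost.

Reciprocity requires knowing who transmitted. An adapter whose contention window can be changed can also change its address. Its owner can therefore pose as several users, each of them perfectly well behaved.

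Users do not stay forever. Any time spent guarding against such behavior is lost throughput, and an analysis of the stationary state does not record it.

### B. Related Work

*Non-cooperative medium access and rate adaptation:* Punishment schemes against selfish back-off appear in [2], [3]. Banchs et al. [4] give a stable equilibrium in which stations measure each other's throughput. The performance anomaly of multi-rate WLANs is described in [5], and inefficient rate equilibria in [6]. The schemes in [1]–[4] attribute transmissions to their senders, and they do not give limits valid for all protocols.

*Anonymous users:* Cigler and Faltings [7] construct symmetric equilibria of repeated allocation games and study the price of anonymity. Neely [8] analyzes a two-user repeated access game and the time needed to capture a channel. Equilibria for users with one packet each are studied in [9], [10]. Posing as several users is the Sybil attack [11], whose strategic effects are studied in [12], [13].

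*Naming and counting:* Chlebus, De Marco and Talo [14] show that naming $n$ stations with beeps alone takes $\Theta(n\log n)$ slots. Bshouty et al. [15] count $d$ defectives with $(1+o(1))d\log_2(d/\delta)$ group tests and error probability $\delta$, by hashing and searching. Their lower bound is $(1-o(1))d\log_2(1/\delta)$. Our listing procedure builds on these two algorithms. Neither lower bound settles our question, since an equilibrium need not name anyone, may use data frames, and may tolerate errors.

### C. Paper Overview and Contributions

How efficient can a WLAN of selfish anonymous users be under the best possible protocol? Which properties of the physical layer determine the answer? We address these questions without a decoupling approximation, allowing deviations in every slot.

With carrier sensing, under the assumptions of Section II, we obtain the limiting efficiency for every horizon (Theorem 1). An equilibrium must give up a start-up period of length $(1-o(1))\,n\ln n/C$, and asymptotically it need give up nothing else. The main step shows that a shorter period cannot distinguish $n$ users from a few more.

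Without carrier sensing, for identical users and one frame length, the critical horizon is $n^{3/2+o(1)}$ (Theorem 2). A feature that saves cooperative users only a constant factor in start-up time thus saves selfish users a polynomial factor.

## II. System Model

We consider $n$ saturated users in a single cell. They start together at time $0$ and know $n$.

*Medium access:* Time is divided into slots. The possible airtimes of a frame are $T_1<\dots<T_K$, and an idle slot lasts $T_0\in(0,T_1]$. In each slot a user stays silent, sends a frame, or sends a *beep*. A beep is a deliberately corrupted frame with one of these airtimes. The *level* of a slot is $0$ if nobody transmits, and is $j$ if the longest transmission has airtime $T_j$. A slot of level $j$ lasts $T_j$.

*Rate adaptation:* A frame is sent in one of finitely many *modes*. Mode $a$ has a rate $R_a>0$ and one of the airtimes. Each user has a private channel type $\theta$, drawn independently from a finite set with probabilities $\pi_\theta>0$. A frame is *delivered* if it is the only transmission in its slot and suffers no channel error. Errors are independent and have probability $e_\theta(a)$. The best goodput of type $\theta$ is
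$$G_\theta=\max_a R_a(1-e_\theta(a)).$$
One *basic mode*, of airtime $T_{\rm b}$, is error-free for all types.

*Observation:* After each slot, all users learn its level and whether a frame was delivered. If one was, they also learn its mode and a header of $O(\ln n)$ bits chosen by the sender. A header may contain an address, but nothing authenticates it. A busy slot without a delivery is called *failed*. Before each slot, the users also see an independent public random signal.

The modes, durations and type distribution are fixed, and constants may depend on them. We write $R_{\max}$ for the largest rate.

## III. Game Formulation and Main Results

**Definition 1.** Let $H\ge1$ be the *horizon*. A frame of rate $R$ delivered during $[t,t+T]$ earns its sender $R\int_t^{t+T}e^{-s/H}ds$. The utility $U_i$ is the total earned by user $i$. A *protocol* is one strategy, used by all users, that chooses actions from the user's type, private coins and observations. It is an *equilibrium* if no user of any type can increase its expected utility by any other strategy.

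**Definition 2.** The *efficiency* of a protocol is
$$\eta=\frac1H\,\mathbb E\sum_{i=1}^n \frac{U_i}{G_{\theta_i}}.$$
The supremum of $\eta$ over all equilibria is denoted by $\eta^*(n,H)$.

We have $\eta\le1$, since a slot contributes in expectation at most its discounted duration to the sum. Beeping forever is an equilibrium with $\eta=0$. Cooperative users reach $1-O(1/H)$ by transmitting with probability $1/n$ and leaving the channel to the first winner. For large $H$, the price of stability is therefore essentially $1/\eta^*$.

Let $C>0$ be the solution of
$$\sum_{j=0}^K e^{-CT_j}=1. \tag{1}$$
This is the capacity, in nats per unit time, of the noiseless channel with symbol durations $T_0,\dots,T_K$ [16].

**Theorem 1.** *In the model of Section II,*
$$\lim_{n\to\infty}\ \sup_{H\ge1}\ \Big|\,\eta^*(n,H)-\exp\Big(-\frac{n\ln n}{CH}\Big)\Big|=0 .$$

The rates and error probabilities do not enter the formula. The modes matter only through their airtimes.

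In the network *without carrier sensing*, all frames and all slots have length $1$, and users cannot tell an idle slot from a failed one. The rest of the model is unchanged.

**Theorem 2.** *Consider the network without carrier sensing, with a single channel type, and let $n\to\infty$.*

1. *If $1\le H\le n^{3/2}/\ln^5n$, then $\eta^*\to0$.*
2. *If $H/n^{3/2}\to\infty$, then $\eta^*=1-O(n^{3/2}/H)$.*

**Example 1.** For $K=1$ and $T_0=T_1=1$, Theorem 1 gives $\eta^*=e^{-n\log_2n/H}+o(1)$. At $H=n^{5/4}$, identical users can thus approach efficiency $1$ with carrier sensing. Without it, every equilibrium collapses.

Knowledge of $n$ is needed in this game. With a single type, a user can run two copies of the protocol (Lemma 4). Hence an equilibrium for $n$ users has efficiency at most $(n+1)/(2n)$ when it is run by $n+1$ users.

## IV. The Census Strategy and Its Equilibrium Analysis

In this section we prove the lower bound of Theorem 1. We fix $c>0$, assume that $H\ge c\,n\ln n$, and take $n$ large.

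### A. Sharing the Airtime

Once the users hold distinct positions, they share the channel through accounts, a device related to [17]. Time is measured from the start of this *data phase*, and the initial balances are nonnegative and sum to $H$. Each slot is assigned to the account with the largest balance, with ties broken in a fixed order. The holder of that account transmits in its best mode. The account is then charged the integral of $e^{-s/H}$ over the slot, whatever happened in it.

**Lemma 1.** *Suppose there are at most $H/T_K$ accounts. Whatever the users do, each account is charged exactly its initial balance in total. In the slots of an account, a user of type $\theta$ earns in expectation at most $G_\theta$ times that balance. Equality holds if it transmits alone in its best mode.*

*Proof.* At time $t$ the balances sum to $He^{-t/H}$. The largest is therefore at least $T_Ke^{-t/H}$, which covers the next charge. So the balances stay nonnegative and tend to zero. In each slot, expected earnings are at most $G_\theta$ times the expected charge, with equality in the stated case. ∎

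A user thus gains nothing by choosing a slow rate that holds the channel longer.

### B. The Strategy

Let $\mathcal W$ be the set of words over $\{0,\dots,K\}$ that contain each symbol $j$ exactly $\lceil \ell e^{-CT_j}\rceil$ times. All these words have the same duration $T_{\mathcal W}$. By (1) and Stirling's formula,
$$\ln|\mathcal W|=CT_{\mathcal W}-O(\ln\ell).$$
We take the least $\ell$ with $|\mathcal W|\ge n\ln n$, so that $T_{\mathcal W}=(\ln n)/C+O(\ln\ln n)$.

An *identifier* is either a pair $(b,w)$, with *bucket* $b\in\{1,\dots,n\}$ and $w\in\mathcal W$, or the special symbol $\star$. There are $M=n|\mathcal W|+1$ identifiers.

**Algorithm 1: the census strategy.**

1. *Choice.* Each user draws a uniform identifier. The public list is empty.
2. *Listing.* For $b=1,\dots,n$, repeat the following until a call is idle.
   - *Call.* The users of bucket $b$ whose identifier is not yet listed beep at level $1$.
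   - *Race.* If the call was busy, these users send their words, one symbol per slot. Symbol $0$ is silence, and symbol $j\ge1$ is a beep of level $j$. A user withdraws from the race when the level exceeds its symbol. The sequence of levels $w$ is listed as $(b,w)$.
3. *Star slot.* The holders of $\star$ beep at level $1$. If the slot is busy, $\star$ is listed.
4. *Padding.* All users produce the same fixed dummy calls and races, bringing the number of races to $n$. They add one slot, of level $1$ if the star slot was idle and of level $0$ otherwise.
5. *Restart.* If the list has fewer than $n$ entries, return to Step 1.
6. *Roll call.* The public signal now draws a uniformly random order of the $n$ entries. In that order, each holder sends one basic frame with a fixed header.
7. *Data phase.* Each entry receives an account with balance $H/n$.

Steps 1–4 form a *round*. The following public events are *violations*:

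- a delivery during a round;
- a call or star slot of level above $1$, or a busy one when the list already has $n$ entries;
- a race whose result is not in $\mathcal W$, or is not lexicographically smaller than the previous result in its bucket;
- any departure from the prescribed outcomes of the padding or the roll call.

After a violation, all users beep forever.

A round without a violation has the fixed duration
$$\Delta=n(T_0+T_1+T_{\mathcal W})+T_0+T_1=\frac{n\ln n}{C}+O(n\ln\ln n).$$
If all users conform, each race lists the largest remaining word of its bucket, and no violation occurs. The list has $n$ entries exactly when the identifiers are distinct, which has probability
$$p=\prod_{i=1}^{n-1}\Big(1-\frac iM\Big)\ge1-\frac1{2\ln n}.$$

Fix a user of type $\theta$ and put $x=e^{-\Delta/H}$. Let $v$ be its expected utility at the start of the roll call, and $u$ its expected utility at the start of a round. Then
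$$v\ge e^{-nT_{\rm b}/H}\,G_\theta H/n,\qquad u=x\big(pv+(1-p)u\big). \tag{2}$$
In particular $xpv\le u\le v$ and $u=\Omega(\ln n)$.

### C. Equilibrium Analysis

A user that listens before choosing its identifier could hope to lower its risk of a tie. We show that the star slot and the roll call remove this advantage exactly.

Consider a user that deviates in one round and in the roll call and data phase that may follow it, but conforms after a restart. Fix its pure strategy, the channel errors on its frames during the round, and the public signals before the roll call. Call the tuple of the other $n-1$ identifiers the *profile*. It is uniform on $M^{n-1}$ tuples and determines the course of the round.

We evaluate payoffs at the end of the round. A restart is then worth $u$, and a single frame is worth at most $f=R_{\max}T_K/x=O(1)$.

**Lemma 2.** *Suppose a profile produces a listing without violation, with list $\Lambda$. Then the set $Z$ of its identifiers other than $\star$ is contained in $\Lambda$. Every profile whose corresponding set lies between $Z$ and $\Lambda$ produces the same listing.*

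*Proof.* A bucket is left only after an idle call, so $Z\subseteq\Lambda$. Users with equal identifiers act identically, and holders of $\star$ are silent during the listing. It therefore suffices to add a holder of some $(b,w)\in\Lambda$.

This holder beeps only in calls that already have level $1$. In each earlier race of bucket $b$, the result is larger than $w$. Its symbols thus agree with the levels up to the first difference, where its symbol is smaller and it withdraws. In the race that lists $w$, its symbols equal the levels.

It never raises a level, and there is no delivered frame for it to destroy. The deviator therefore sees the same history and takes the same actions. ∎

Call a history up to the end of the star slot *complete* if it has no violation and its list has $n$ entries. An entry held by no conforming user is *vacant*.

**Lemma 3.** *Fix a complete history, and sum the deviator's expected payoff minus $u$ over all profiles that produce it. The sum is at most $(n-1)!\,(v-u)$. It is at most $0$ if none of these profiles has distinct identifiers.*

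*Proof.* The padding does not depend on the profile. A violation during it yields at most $f\le u$, so we assume there is none.

*Profiles with a repeated identifier.* Let $\mathcal D$ be the set of these profiles. Take one in which $s$ entries are shared, the largest multiplicity is $\nu\ge2$, and $k+1$ entries are vacant. Then $k\le s(\nu-1)$.

The roll call ends in a violation at the first shared entry, if not earlier. The expected number of vacant entries before that one is $(k+1)/(s+1)\le\nu-1$. So the payoff is at most $f\nu$.

Let $J$ be a set of $j\ge3$ conforming users, and consider the profiles in $\mathcal D$ in which all of $J$ share an identifier. Keep the first two members of $J$ in place, and move the others to arbitrary entries of the list. The result is again in $\mathcal D$, by Lemma 2 and because an additional beep does not change a failed star slot. The result also determines the original profile and the moves.

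These profiles therefore form at most a fraction $n^{2-j}$ of $\mathcal D$. A union bound over $J$ shows that at most a fraction $n^2/j!$ has $\nu\ge j$. The average of $\nu$ on $\mathcal D$ is thus $O(\ln n/\ln\ln n)$, and the average payoff is at most $u$.

*Profiles with distinct identifiers.* Each has exactly one vacant entry $y$. Let $Y$ be the set of values of $y$ that occur. Each value accounts for $(n-1)!$ profiles.

To pass the roll call, the deviator must transmit in the slot of $y$ and in no other. Until a violation occurs, its observations do not depend on $y$. For each order, it therefore passes for at most one $y\in Y$, and earns at most $f$ for each of the others.

If $|Y|=1$, Lemma 1 bounds its payoff, averaged over the order, by $v$. If $|Y|\ge2$, the payoffs summed over $Y$ are at most
$$v+f+(|Y|-1)f\le v+(|Y|-1)u .$$
In both cases the total excess over $u$ is at most $(n-1)!\,(v-u)$. ∎

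**Theorem 3.** *For every $c>0$, all sufficiently large $n$ and all $H\ge c\,n\ln n$, Algorithm 1 is an equilibrium, even when the deviator knows all types. Its efficiency is at least $\exp(-n\ln n/(CH))-o(1)$, uniformly in $H$.*

*Proof.* Let $\mathcal A$ be the set of profiles with distinct identifiers, none equal to $\star$. Then $|\mathcal A|=pM^{n-1}$.

Consider a complete history produced by some profile with distinct identifiers. Let $\Lambda$ be the list before its star slot.

- If $|\Lambda|=n$, the star slot is idle. That profile and its permutations then lie in $\mathcal A$.
- If $|\Lambda|=n-1$, Lemma 2 shows that the $(n-1)!$ orderings of $\Lambda$ produce the same listing. They also lie in $\mathcal A$.

In either case, at least $(n-1)!$ profiles of $\mathcal A$ produce this listing. A listing extends to at most one complete history, and different listings come from different profiles. So there are at most $|\mathcal A|/(n-1)!$ such histories.

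A profile that produces no complete history yields at most $\max(u,f)=u$. By Lemma 3, the deviator's expected payoff is thus at most
$$u+(v-u)\frac{|\mathcal A|}{M^{n-1}}=pv+(1-p)u .$$
By (2), this is its payoff from conforming.

Each round starts afresh, so by induction no deviation over finitely many rounds is profitable. Discounting extends this to all deviations. The types of the other users played no role.

Finally, (2) gives $\eta\ge p\,e^{-(\Delta+nT_{\rm b})/H}$, which is the stated bound. ∎

## V. Efficiency Analysis of Arbitrary Equilibria

We now show that no protocol does better. This section does not use the error-free basic mode.

### A. Running Several Copies

A protocol designed for $n$ users can be run by any number of users. We write $\mathbb P_N$ and $\mathbb E_N$ for the network with $N$ users.

**Lemma 4.** *A user of type $\theta$ can obtain the total expected utility that $k$ conforming users of type $\theta$ obtain in the network with $n+k-1$ users.*

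*Proof.* It runs $k$ copies of the protocol with independent coins. If no copy transmits, it stays silent. If one does, it performs that transmission. If several do, it beeps with the longest of their airtimes. The public history has the same law as in the larger network, and the user collects every frame delivered by a copy. ∎

### B. A Short History Cannot Count the Users

Fix $\varepsilon\in(0,1)$, a time $0<t_0\le(1-\varepsilon)n\ln n/C$ and an integer $1\le m\le\lceil n/\ln n\rceil$. The *transcript* $h$ is the sequence of slot outcomes, stopped when time $t_0$ is reached or $m$ frames have been delivered. It has at most $S=O(n\ln n)$ slots.

By (1), the weights $e^{-C\cdot\text{duration}}$ of the level sequences of any given length sum to $1$. Hence at most $Se^{C(t_0+T_K)}$ level sequences can occur. The positions and contents of the deliveries add a factor $e^{O(m\ln n)}$. The number of possible transcripts is thus at most
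$$\exp\big((1-\varepsilon)n\ln n+O(n)\big). \tag{3}$$

The *seed* of a user consists of its type, its coins, and the variables that decide its channel errors. Seeds are independent with a common law $\mu$. Given the public signals, they determine $h$.

We single out the first $w=\lceil\varepsilon n/8\rceil$ users as the *background* and call the others *free*. Let $\omega$ denote the background seeds together with the public signals. Given $\omega$ and $h$, we can feed $h$ to any seed and read off its actions. This permits the following definitions.

- A seed is *compatible* with $h$ if it is silent in all idle slots and deliveries, and never exceeds the level of a failed slot. Adding a user leaves a transcript unchanged exactly when its seed is compatible.
- Each failed slot defines two *groups*: all its transmitters, and those with the longest airtime. A group is *open* if it contains at most one background user.
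- The *degree* of a seed is the number of open groups that it would belong to.
- A seed is *light* if it is compatible and its degree is at most $D=\lceil 2Sg/w\rceil$, where $g=\lceil\ln^2n\rceil$.

Note that $D=O(\ln^3n)$. Let $\rho(h)$ be the $\mu$-measure of the light seeds, and put $\rho_0=n^{-1+\varepsilon/2}$.

**Lemma 5.** *For large $n$ and any total population between $n$ and $2n$, the probability that $\rho(h)<\rho_0$ is at most $2n^{-2}$.*

*Proof.* By exchangeability, we may regard the background as a uniformly random $w$-subset of the users, independent of the run. A group with at least $g$ members is then open with probability at most $g(1-\varepsilon/16)^{g-1}$. There are at most $2S$ groups. With probability at least $1-n^{-2}$, every open group therefore has fewer than $g$ members.

On this event the degrees of the users sum to at most $2Sg$, so at most $w$ users have degree above $D$. A user that delivers no frame is compatible with $h$. Hence at least $n-2w-m\ge(1-\varepsilon/2)n$ free users are light.

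Now fix $\omega$ and a transcript $h$ with $\rho(h)<\rho_0$. The probability that so many free seeds are light for $h$ is at most
$$4^n\rho_0^{(1-\varepsilon/2)n}=\exp\big(-(1-\varepsilon/2)^2n\ln n+O(n)\big).$$
By (3), the sum over all such $h$ is at most $\exp(-\varepsilon^2n\ln n/4+O(n))\le n^{-2}$. ∎

The next lemma uses a second-moment argument in the spirit of Ginibre's inequality for particle numbers [18].

**Lemma 6.** *For large $n$ and $n\le n'<2n$, the laws of the transcript with $n'$ and with $n'+1$ users differ in total variation by at most $n^{-\varepsilon/5}$.*

*Proof.* Fix $\omega$. Let $P_N(h)$ be the conditional probability of $h$ with $N$ free users, and take $N=n'+1-w$. Let $I_i$ indicate that free user $i$ is light and that removing it leaves the transcript unchanged. For a given $h$, with $\rho=\rho(h)$,
$$\mathbb E[I_i;\,h]=\rho P_{N-1}(h). \tag{4}$$

Call a pair $\{i,j\}$ *critical* if $I_i=I_j=1$ but removing both users changes the transcript. The first slot that changes is a failed slot, and there are two possibilities.

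- Its level drops. Then $i$ and $j$ are the only transmitters with the longest airtime.
- It becomes a delivery. Then $i$, $j$ and one other user are its only transmitters.

Either way, $i$ and $j$ share a group with at most one other member, and this group is open. A light user is therefore in at most $2D$ critical pairs.

The probability that the transcript is $h$, that $I_i=I_j=1$ and that the pair is not critical equals $\rho^2P_{N-2}(h)$. With $\bar I=N^{-1}\sum_iI_i$, we obtain
$$\mathbb E[\bar I^{\,2};\,h]\le\rho^2P_{N-2}(h)+\frac{2D+1}{N}\,\rho P_{N-1}(h). \tag{5}$$

Put $\gamma=(2D+1)/(N\rho_0)=O(n^{-\varepsilon/2}\ln^3n)$. For $\rho\ge\rho_0$, (4), (5) and the Cauchy–Schwarz inequality give
$$P_{N-1}(h)^2\le P_N(h)\big(P_{N-2}(h)+\gamma P_{N-1}(h)\big).$$
Let $b$ be the $P_{N-1}$-probability that $\rho<\rho_0$. Summing over the transcripts with $\rho\ge\rho_0$ and $P_N>0$,
$$\sum_h\frac{(P_{N-1}(h)-P_N(h))^2}{P_N(h)}\le(1+\gamma)-2(1-b)+1=\gamma+2b .$$
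The total variation distance is thus at most $b+\sqrt{\gamma+2b}$. We average over $\omega$, using Jensen's inequality and Lemma 5. ∎

### C. The Upper Bound

**Theorem 4.** *Every equilibrium satisfies $\eta\le\exp(-n\ln n/(CH))+o(1)$, uniformly in $H\ge1$ and in the equilibrium.*

*Proof.* The claim is trivial for $H>n\ln^2n$, so assume otherwise. Fix $\varepsilon\in(0,1)$ and set
$$t_0=\min\Big\{(1-\varepsilon)\frac{n\ln n}{C},\ H\ln\frac1\varepsilon\Big\},\qquad m=\Big\lceil\frac{\min\{H,n\}}{\ln n}\Big\rceil .$$
Let $k=\lceil n^{\varepsilon/10}\rceil$ and $N=n+k-1$. Let $B$ be the event that the transcript contains $m$ deliveries.

In the network with $N$ users, let $N_\theta$ be the number of users of type $\theta$, and $W_\theta$ their total utility. By exchangeability, the deviation of Lemma 4 earns type $\theta$
$$k\,\pi_\theta^{-k}\;\mathbb E_N\Big[W_\theta\,\frac{(N_\theta-1)\cdots(N_\theta-k+1)}{N(N-1)\cdots(N-k+1)}\Big].$$

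Let $\mathcal T$ be the event that $N_\theta\ge\pi_\theta N-n^{0.6}$ for all $\theta$. It has probability $1-o(1)$. Since $k=O(n^{0.1})$, the fraction above is at least $\pi_\theta^{k-1}/(2N)$ on $\mathcal T$. Multiplying the equilibrium condition of each type by $\pi_\theta$ and summing gives
$$\frac{k}{2N}\,\mathbb E_N\Big[\sum_\theta W_\theta;\ \mathcal T\Big]\le\mathbb E_nU_1\le\frac{R_{\max}H}{n}. \tag{6}$$

On $B$ the total utility is $\Omega(\varepsilon m)$, because all rates are positive and $e^{-t_0/H}\ge\varepsilon$. Also $H/m\le\ln^3n$. So (6) yields
$$\mathbb P_N(B)\le\mathbb P_N(\mathcal T^c)+O\Big(\frac{\ln^3n}{\varepsilon k}\Big)=o(1).$$
By Lemma 6, $\mathbb P_n(B)\le\mathbb P_N(B)+kn^{-\varepsilon/5}=o(1)$.

Slots that start at or after $t_0$ contribute at most $e^{-t_0/H}$ to $\eta$. Earlier slots contribute $O((m-1)/H)+O(\mathbb P_n(B))=o(1)$. With $y=\exp(-n\ln n/(CH))$,
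$$e^{-t_0/H}=\max\{y^{1-\varepsilon},\varepsilon\}\le y+\varepsilon .$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

Since $k$ is a power of $n$, the same proof applies to protocols in which a deviation can multiply a user's utility by at most $n^{o(1)}$.

*Proof of Theorem 1.* Theorem 4 gives the upper bound, and Theorem 3 gives the lower bound for $H\ge c\,n\ln n$. For smaller $H$, the exponential is at most $e^{-1/(Cc)}$, which is arbitrarily small for small $c$. ∎

## VI. The Network without Carrier Sensing

We now prove Theorem 2. Throughout this section there is one channel type, and every slot has length $1$. Lemmas 1 and 4 still hold. The error-free basic mode is not needed.

### A. Collapse below the Critical Horizon

The users now learn only from deliveries, and every delivery pays its sender. We stop the transcript after $n^2$ slots or $m$ deliveries.

Given a run with $N$ users, let $a_t$ be the measure of the seeds whose addition first changes the transcript in slot $t$. Put $j=\lceil6\ln n\rceil$ and $\lambda=2ej/n$. We use the following fact.

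$(*)$ *If each of several added seeds leaves the first $t$ slots unchanged, then so does their joint addition.*

This follows by induction on the slots. In a delivery, all the added seeds are silent. If the joint addition created a delivery, at most one added seed would transmit in it. The same delivery would then occur with that seed alone, or with none.

**Lemma 7.** *For large $n$ and $N\ge n/2$,*
$$\mathbb E_N\sum_ta_t\le2m\lambda,\qquad \mathbb E_N\sum_ta_t^2\le3m\lambda^2 .$$

*Proof.* If $a_t>0$, then slot $t$ is either a delivery or has no transmitter. Suppose that each of $j$ added users first changes the transcript in slot $t$. By $(*)$, slot $t$ of the network with $N+j$ users has these $j$ transmitters and at most one more. At most $j+1$ sets of $j$ users can have this property, so
$$\binom{N+j}{j}\,\mathbb E_N a_t^{\,j}\le j+1 .$$
The binomial coefficient is at least $(e/\lambda)^j$. Markov's inequality and a union bound show that $\max_ta_t\le\lambda$, except with probability $n^{-3}$.

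The deliveries thus contribute at most $m\lambda+n^{-3}$ to the first expectation. In any other slot, the added user changes the transcript by making one of the first $m$ deliveries itself. By exchangeability, this has probability at most $m/(N+1)$. This proves the first bound.

The second expectation is at most $\lambda$ times the first, plus $n^{-3}$. ∎

**Lemma 8.** *Suppose $m\lambda\le1$. Let $s^*$ be the largest power of two with $s^*\le1/\lambda$, and let $k=\lfloor\sqrt{s^*}\rfloor$. For every function $\varphi$ of the transcript with values in $[0,1]$,*
$$|\mathbb E_{n+k-1}\varphi-\mathbb E_n\varphi|=O\big(\sqrt{m\lambda}\,\ln n\big).$$

*Proof.* Take $b\ge n/2$ users together with a Poisson process $\Pi$ of further seeds, of intensity $s\mu$ with $s\le1/\lambda$. Let $g(b,s)$ be the expectation of $\varphi$ in this network. Let $\chi(z,\Pi)$ indicate that adding the seed $z$ changes the transcript, and define
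$$X=\sum_{z\in\Pi}\chi(z,\Pi-z)-s\int\chi(z,\Pi)\,\mu(dz).$$

The Mecke formula [19] states that $\mathbb E\sum_{z\in\Pi}F(z,\Pi-z)=s\,\mathbb E\int F(z,\Pi)\,\mu(dz)$ for bounded $F$. Applying it once gives
$$\mathbb E[\varphi X]=s\big(g(b+1,s)-g(b,s)\big).$$
Expanding the square and applying it to each term gives the usual isometry
$$\mathbb EX^2=s\,\mathbb E\!\int\!\chi\,d\mu+s^2\,\mathbb E\!\iint\!\big[\chi(z,\Pi+y)-\chi(z,\Pi)\big]\big[\chi(y,\Pi+z)-\chi(y,\Pi)\big]\mu(dy)\mu(dz).$$

By $(*)$, the two brackets cannot both equal $1$. If both equal $-1$, then adding $y$ and adding $z$ lead to the same changed transcript, so they first change it in the same slot. Lemma 7 therefore gives $\mathbb EX^2\le2m\lambda s+3m\lambda^2s^2\le5m\lambda s$. Hence
$$|g(b+1,s)-g(b,s)|\le\sqrt{5m\lambda/s}. \tag{7}$$

We remove the Poisson noise one scale at a time. Let $N\ge n$ and $2s\le s^*$, with $s$ a power of two. A Poisson variable of mean $2s$ is the sum of two of mean $s$, each with mean absolute deviation at most $\sqrt s$. By (7),
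$$|g(N-2s,2s)-g(N-s,s)|\le\sqrt{5m\lambda}.$$
Lemma 7 also gives $|g(N-1,1)-\mathbb E_N\varphi|\le2m\lambda$. Summing over the scales,
$$|g(N-s^*,s^*)-\mathbb E_N\varphi|=O(\sqrt{m\lambda}\,\ln n).$$
Finally, (7) shows that $g(N-s^*,s^*)$ changes by at most $\sqrt{5m\lambda}$ between $N=n$ and $N=n+k-1$. ∎

*Proof of Theorem 2, part 1.* Take $m=\lceil\min\{H/\ln n,\ n/\ln^4n\}\rceil$. Let $\varphi=e^{-t_m/H}$, where $t_m$ is the time of the $m$-th delivery, and let $\varphi=0$ if the transcript has fewer deliveries.

The total utility of a run is $\Omega(m\varphi)$. Lemma 4 and the equilibrium condition thus give
$$\mathbb E_{n+k-1}\varphi=O\big(H/(km)\big).$$
This is $o(1)$, because $k=\Theta(\sqrt{n/\ln n})$ and $H/m\le\sqrt n/\ln n$. Since $m\lambda=O(\ln^{-3}n)$, Lemma 8 gives $\mathbb E_n\varphi=o(1)$.

The total utility is also at most $R_{\max}(m-1+H\varphi+He^{-n^2/H})$. Hence $\eta=o(1)$. ∎

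### B. The Credit Strategy

Above the critical horizon we use a generous form of TFT, related to the review strategies of [20]. It tolerates a shortfall of order $\sqrt n$ in the number of deliveries and answers any further shortfall by jamming.

Let $a^*$ be a best mode, and $d>0$ its delivery probability. Put $\delta=e^{-1/H}$ and $\epsilon_n=n^{3/2}/H$. We measure utility in units of one frame delivered now in mode $a^*$. Any frame is then worth at most a constant $\kappa$, and the whole channel is worth $V=d/(1-\delta)\ge dH$.

A user earns a *ticket* with each frame that it delivers before the data phase. A user without a ticket is *fresh*. The public state is $(r,z)$, where $r$ is $n$ minus the number of tickets issued and $z\in[0,Q]$ is a credit, with $Q=\lceil\sqrt n\,\rceil$. The initial state is $(n,0)$.

**Algorithm 2: the credit strategy.**

1. While $r\ge2$, each fresh user sends in mode $a^*$ with probability $\tau_r=2/(r+2)$, and the other users are silent. With $r$ fresh users, the probability of a delivery is
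$$p_r=2d(1-\tau_r)^r\in[2de^{-2},\,d/2].$$
2. After each such slot, add $\xi=\mathbf 1\{\text{delivery}\}-p_r$ to $z$. If $z>Q$, set $z=Q$. If $z<0$, add $1$ to $z$ and *pause*: all users beep for $J=\lceil8n/d\rceil$ slots.
3. When $r=1$, fresh users send in mode $a^*$ in every slot.
4. When $r=0$, start the data phase. Each ticket receives the account specified below. The remaining balance goes to an extra account, in whose slots all users beep.

If a frame in another mode is delivered before the data phase, all users beep forever.

Let $Z$ be the expected discount factor from a given state to the data phase when all $r$ fresh users conform. Let $Y$ be the same quantity when one of them stays silent until $r=1$. Superscripts $+$ and $-$ denote conditioning on a delivery and on no delivery in the current slot.

**Lemma 9.** *Uniformly over the states, $Y$, $Z$, $Y^-$, $Z^-$ and $Z^+$ are $1-O(\epsilon_n)$. Moreover $Y^-\le Y$ and $Z^-\le Z$.*

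*Proof.* For $r\ge2$, removing one contender multiplies the delivery probability by $(r-1)(r+2)/r^2\ge1$. Under both laws, $\xi$ therefore has nonnegative conditional mean, and the expected number of slots outside pauses is $O(n)$.

Adding $\xi$ raises $(Q-z)^2$ by at most $1$ in expectation. Capping $z$ does not raise it, and each pause lowers it by at least $Q$. The expected number of pauses is thus at most $Q+O(n/Q)=O(\sqrt n)$. So the expected remaining time is $O(n^{3/2})$, and the first claim follows from $\delta^t\ge1-t/H$.

For the second claim, couple two runs with the same outcomes, the first preceded by one slot without a delivery. Let $z_1,z_2$ be their credits and $N_1,N_2$ their numbers of pauses. Every update preserves the pair of inequalities
$$N_1\ge N_2,\qquad z_1-N_1\le z_2-N_2 .$$
The first run therefore ends later. ∎

We now choose the accounts so that fresh users are indifferent about when to transmit. For a parameter $s$, the last ticket receives an account worth $s-1/\delta$. A fresh user that waits until last then obtains exactly $sY$.

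A ticket won in a state with $r\ge2$ receives an account worth $A$, defined by
$$q(1+AZ^+)+(1-q)sY^-=sY,\qquad q=d(1-\tau_r)^{r-1}\ge de^{-2}. \tag{8}$$
By Lemma 9, every account is worth $s(1+O(\epsilon_n))-\Theta(1)$. We take $s=(1-c_1\epsilon_n)V/n$ with a large enough constant $c_1$. Every account then lies between $(1-o(1))V/n$ and $V/n$, so Lemma 1 can deliver all of them.

*Proof of Theorem 2, part 2.* We first bound what a user can earn after taking a second ticket. There are then $r'\ge r+1$ conforming fresh users. At $r=1$ they collide forever, so the data phase is never reached.

Consider a slot with $r\ge2$, and count only deliveries in mode $a^*$.

- If the deviator is silent, the delivery probability is $dr'\tau_r(1-\tau_r)^{r'-1}$. This is at most $p_r$, because $\tau_r\ge1/(r+1)$.
- If it transmits, any delivery is its own and has probability at most $d(1-\tau_r)^{r}=p_r/2$.

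In both cases, its expected number of deliveries is at most the conditional mean of $-\xi$.

The quantity $-\xi$ is at most the decrease in $z$ plus the indicator of a pause. The discounted sum of the decreases is at most $Q$. The discounted number of pauses is at most $1/(1-\delta^J)\le1+H/J$. Including the second ticket itself and one final frame in another mode, the deviator earns at most
$$Q+2+\kappa+H/J\le V/(4n) \tag{9}$$
for large $n$.

Now assign the value $sY$ to a fresh user, and $AZ$ to a user holding one ticket with an account worth $A$. Both values exceed $V/(2n)$. We check that no action improves on them.

- A fresh user with $r\ge2$ obtains $sY$ by staying silent. By (8), it also obtains $sY$ by sending in mode $a^*$. Any other transmission yields at most $\max\{\kappa,sY^-\}\le sY$.
- A fresh user with $r=1$ obtains $sY$ by conforming, and at most $\max\{\kappa,\delta sY\}$ otherwise.
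- A user with one ticket obtains $AZ$ by staying silent. A transmission either is delivered or leaves the slot without a delivery. By (9), it yields at most $\max\{V/(4n),AZ^-\}\le AZ$.

Nothing can be earned during a pause, and Lemma 1 covers the data phase. Utilities are bounded and discounted, so these one-step inequalities show that conforming is optimal. The efficiency is $nsY/V=1-O(\epsilon_n)$. ∎

## VII. Conclusion

We have studied the efficiency of arbitrary equilibria among a known number of anonymous selfish users in a multi-rate WLAN. With carrier sensing, a public signal and an error-free basic rate, the best efficiency is $\exp(-n\ln n/(CH))+o(1)$. The loss is the time that the users need to count themselves, using slot durations as a signalling alphabet. Without carrier sensing, identical users with one frame length need a horizon of $n^{3/2}$, up to logarithmic factors.

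The results have several limits. They are asymptotic, and the error terms decay slowly. Our strategies are exact Nash equilibria, but we have not shown sequential rationality after every deviation. The upper bounds rely on unauthenticated addresses and on every delivered frame having value. The logarithmic gap in Theorem 2 remains open, as do the effects of sensing errors and of users who arrive and leave.
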